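\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\ave}{ave}
\def\Kc{{\mathcal K}}\def\Oc{{\mathcal O}}\def\Sc{{\mathcal S}}
\def\Dc{{\mathcal D}}\def\Nc{{\mathcal N}}
\def\ep{\varepsilon}
\def\thu{\hat\theta^{uEB}}
\allowdisplaybreaks

\begin{document}
\title{On Borrowing Strength across Characteristics in a Multivariate
Fay-Herriot Model with Unknown Sampling Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the univariate empirical best linear unbiased predictor
(EBLUP) can still be improved in the multivariate Fay-Herriot model when only the
sampling variances are known. The correlations of the random effects are then not
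identified. The largest improvement in total mean squared error that can be
guaranteed is determined, and it is positive except in one explicit case. An
empirical predictor is constructed whose excess risk over the univariate EBLUP is
smaller than every power of $1/m$, for $m$ areas and arbitrary sampling
covariances. It attains the largest guaranteed improvement asymptotically when the
sampling covariance matrices are constant within groups. For equal sampling
covariance matrices, a finite sample risk bound and an exactly unbiased estimator
of the total mean squared error are also derived.
\end{abstract}

\section{Introduction}

Area-level mixed models are popular in small area estimation because they can be
fitted to published figures. The model of Fay and Herriot (1979) needs only a
direct estimate, its standard error and some covariates for each area. The
resulting empirical best linear unbiased predictor (EBLUP) and its mean squared
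error (MSE) are well understood; see Prasad and Rao (1990) and Rao and Molina
(2015).

\medskip
When $k$ characteristics are estimated together, the multivariate model of Fay
(1987) also borrows strength across characteristics. Its theory was developed by
Datta, Day and Basawa (1999) and Benavent and Morales (2016), among others. Ito
and Kubokawa (2018) left the covariance matrix $\Psi$ of the random effects
unstructured, and approximated and estimated the mean squared error matrix (MSEM)
of the EBLUP to second order. They also used the trace of the MSEM, which we call
the total MSE, to measure the gain over the univariate EBLUP.

\medskip
This gain is computed with the whole sampling covariance matrix $D_i$ of each area
taken as known. Published tables, however, usually contain standard errors and no
covariances. In the application of Ito and Kubokawa (2018), the $D_i$ were built
from ten earlier years and averaged within regions. Because $\Psi$ is
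unstructured, a common error in the off-diagonal entries of the $D_i$ is absorbed
by $\Psi$ and cannot be detected from the data. It can make the multivariate
predictor worse than the direct estimator. We therefore ask: \emph{how much of the
gain over the univariate EBLUP can be guaranteed without knowing the sampling
covariances?}

\medskip
Existing approaches supply the missing covariances through a prior distribution
(see Porter, Wikle and Holan, 2015) or a unit-level model (Acero, Morales and
Molina, 2026). Unknown correlations are also treated by Riley, Thompson and Abrams
(2008) and Riley (2009) in meta-analysis, and by Cocci and Plagborg-M{\o}ller
(2021) in calibration, where the targets are fixed parameters. The closest work is
that of Tachella, Davies and Jacques (2024) on denoising when the noise covariance
lies in a known linear space. They remove the unknown covariance from the risk by
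constraining the expected Jacobian of the denoiser, and find the best constrained
denoiser when the distribution of the data is known. To our knowledge, no
guarantee relative to the univariate EBLUP is available.

\medskip
In this paper, we show that some gain survives except in one degenerate case. It
has two sources. One is the variation of the $D_i$ over areas, which is exploited
through a matrix harmonic mean. The other is a skew-symmetric exchange of
residuals between characteristics. The exchange can lower the total MSE for all
sampling covariances even when no single characteristic admits such an
improvement, and this happens already for $k=2$.

\medskip
Section \ref{sec:best} determines the best guarantee over all predictors. Section
\ref{sec:emp} constructs an empirical predictor that, with probability tending to
one faster than any power, has no larger loss than the univariate EBLUP, however
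the sampling covariances vary over areas. It attains the best guarantee in grouped
designs such as those of Ito and Kubokawa (2018). Section \ref{sec:exact} gives
finite sample results for equal $D_i$, with constants free of $\Psi$ and $D_i$.
Numerical values are reported in Section \ref{sec:num}.

\medskip
Finally, several ideas used here are borrowed. Part (2) of Theorem \ref{thm:best}
is an affine, many-area form of the constraint of Tachella {\it et al.} (2024).
Part (3) uses the saddle point argument of robust Wiener filtering (Kassam and
Poor, 1985). Choosing a shrinkage rule by minimizing a risk estimate follows Stein
(1981) and Xie, Kou and Brown (2012). The predictor in Section \ref{sec:exact} is
a leave-one-out relative of the estimator of Efron and Morris (1972), and its
analysis uses integration by parts in the manner of Haff (1979).

\section{Best Prediction without Sampling Covariances}
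\label{sec:best}

For areas $i=1,\ldots,m$, we observe the $k$-variate direct estimates
$$
y_i=\theta_i+\ep_i,\qquad \theta_i=X_i\beta+v_i,\qquad
v_i\sim\Nc_k(0,\Psi),\qquad \ep_i\sim\Nc_k(0,D_i),
$$
where $X_i$ is a known $k\times s$ matrix and all the $v_i$ and $\ep_i$ are
independent. Write $\diag(M)$ for the diagonal part of a matrix $M$ and
$\off(M)=M-\diag(M)$. Of $D_i$, only $\Delta_i=\diag(D_i)>0$ is known. Put
$\Phi=\diag(\Psi)$, $u_i=y_i-X_i\beta$ and $\Sigma_i=\Psi+D_i$.

\medskip
We write $\ave$ for $m^{-1}\sum_{i=1}^m$ and $|\cdot|$ for the Euclidean or
Frobenius norm. For sequences indexed by areas, let $\|a\|^2=\ave|a_i|^2$, with
inner product $\langle\cdot,\cdot\rangle$, and let $\|a\|_\infty=\max_i|a_i|$. Let
$\Oc$ be the space of symmetric $k\times k$ matrices with zero diagonal. Its
orthogonal complement among all $k\times k$ matrices is
$$
\Sc=\{\text{diagonal matrices}\}+\{\text{skew-symmetric matrices}\}.
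$$

The distribution of the data depends only on $\beta$ and the $\Sigma_i$. The
values of $\Psi$ compatible with this distribution and with the known variances
form the compact convex set
$$
\Kc=\{\Psi'\in\Phi+\Oc:\ 0\le\Psi'\le\Sigma_i\ \text{for all }i\}.
$$
When $\Psi$ varies over $\Kc$, it is understood that $D_i=\Sigma_i-\Psi$ varies
with it. In this section we assume that some $\Psi^\circ\in\Kc$ satisfies
$0<\Psi^\circ<\Sigma_i$ for all $i$, so that the affine hull of $\Kc$ is
$\Phi+\Oc$.

\medskip
A predictor $\delta=(\delta_1,\ldots,\delta_m)$ is any square integrable function
of all the data. For now it may also depend on $\beta$, $\Phi$ and the $\Sigma_i$,
so that our lower bounds cover every empirical predictor. Its MSEM and total MSE,
averaged over areas, are
$$
M(\delta;\Psi)=\ave E[(\delta_i-\theta_i)(\delta_i-\theta_i)^\top],\qquad
R(\delta;\Psi)=\tr M(\delta;\Psi).
$$
Weighted totals are covered by rescaling the characteristics. The univariate best
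predictor is
$$
\delta^u_i=X_i\beta+\Lambda_iu_i,\qquad \Lambda_i=\Phi(\Phi+\Delta_i)^{-1},
$$
with total MSE $V^u=\ave\tr(\Lambda_i\Delta_i)$.

\medskip
Let $H=(\ave\Sigma_i^{-1})^{-1}$ be the harmonic mean of the $\Sigma_i$. For a
$k\times k$ matrix $A$ and a predictor $\delta$, define
$$
\delta^A_i=X_i\beta+AH\Sigma_i^{-1}u_i,\qquad
J(\delta)=\ave E[\delta_iu_i^\top]\Sigma_i^{-1}.
$$
Note that $J(\delta^A)=A$. The following lemma shows that the predictors
$\delta^A$ form a complete class.

\begin{lem}
\label{lem:id}
For every predictor $\delta$, with $J=J(\delta)$, and every $\Psi\in\Kc$,
$$
M(\delta;\Psi)=\Psi-J\Psi-\Psi J^\top+JHJ^\top
+\ave E[(\delta_i-\delta^J_i)(\delta_i-\delta^J_i)^\top].
$$
Neither $J$ nor the last term depends on $\Psi\in\Kc$.
\end{lem}

{\bf Proof}.\ \ Put $g_i=\delta_i-X_i\beta$ and $g^J_i=JH\Sigma_i^{-1}u_i$. Since
$E[v_i\mid y_1,\ldots,y_m]=\Psi\Sigma_i^{-1}u_i$, we have
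$\ave E[g_iv_i^\top]=J\Psi$. Hence
$M(\delta;\Psi)=\Psi-J\Psi-\Psi J^\top+\ave E[g_ig_i^\top]$. The identity follows
because
$$
\ave E[g_i(g^J_i)^\top]=\ave E[g^J_i(g^J_i)^\top]=JHJ^\top.
$$
Both $J$ and the last term are determined by the distribution of the data.
\hfill$\Box$

\medskip
Let $V(\Psi')=\tr\Phi-\tr(\Psi'H^{-1}\Psi')$ for $\Psi'\in\Phi+\Oc$. The value
$V(\Psi)$ is the total MSE of the multivariate best predictor, which uses the true
$D_i$. The function $V$ is a strictly concave quadratic. Let $\Psi^*$ be its
maximizer over $\Phi+\Oc$ and $\Psi^\sharp$ its maximizer over $\Kc$, and put
$$
A^*=\Psi^*H^{-1},\quad V^*=V(\Psi^*),\qquad
A^\sharp=\Psi^\sharp H^{-1},\quad V^\sharp=V(\Psi^\sharp).
$$
The matrix $\Psi^*$ is the symmetric solution of the linear equations
\begin{equation}
\diag(\Psi^*)=\Phi,\qquad \off(\Psi^*H^{-1}+H^{-1}\Psi^*)=0,
\label{eqn:normal}
\end{equation}
and the second equation says that $A^*\in\Sc$. For $k=2$, the solution is
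$\Psi^*_{12}=H_{12}\tr\Phi/\tr H$.

\begin{thm}
\label{thm:best}
The following properties hold.

{\rm (1)}\ For $\bar\Lambda=\ave\Lambda_i$, we have
$M(\delta^{\bar\Lambda};\Psi)\le M(\delta^u;\Psi)$ for every $\Psi\in\Kc$. The two
matrices are equal only if $\Lambda_i\Sigma_i$ does not depend on $i$.

{\rm (2)}\ $R(\delta;\Psi)$ is constant on $\Kc$ if and only if $J(\delta)\in\Sc$.
The smallest such constant is $V^*$, and only $\delta^{A^*}$ attains it. Moreover,
$$
V^*-V(\Psi)=\tr\{(\Psi-\Psi^*)H^{-1}(\Psi-\Psi^*)\}.
$$

{\rm (3)}\ $\inf_\delta\sup_{\Psi\in\Kc}R(\delta;\Psi)=V^\sharp$, and
$\delta^{A^\sharp}$ attains this value. We have $V^\sharp\le V^*$, with equality
if and only if $\Psi^*\in\Kc$.

{\rm (4)}\ If $\Lambda_1\Sigma_1,\ldots,\Lambda_m\Sigma_m$ all equal one symmetric
matrix, then $V^\sharp=V^*=V^u$. In every other case, $V^\sharp\le V^*<V^u$.
\end{thm}

{\bf Proof}.\ \ For (1), apply Lemma \ref{lem:id} with $J(\delta^u)=\bar\Lambda$.
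The difference of the two matrices is the last term in the lemma, which vanishes
only if $\Lambda_i\Sigma_i=\bar\Lambda H$ for all $i$.

\medskip
For (2), the lemma shows that $R(\delta;\Psi)$ depends on $\Psi\in\Kc$ only
through $-2\tr(J\Psi)$. This is constant exactly when $J$ is orthogonal to $\Oc$.
In that case $\tr(J\Psi)=\tr(J\Psi^*)=\tr(JHA^{*\top})$, so that
$$
R(\delta;\Psi)=V^*+\tr\{(J-A^*)H(J-A^*)^\top\}+E\|\delta-\delta^J\|^2.
$$
This gives the minimum and its almost sure uniqueness. The formula for
$V^*-V(\Psi)$ follows from $\tr\{A^*(\Psi-\Psi^*)\}=0$.

\medskip
For (3), the first-order condition at $\Psi^\sharp$ is
$\tr\{A^\sharp(\Psi-\Psi^\sharp)\}\ge0$ for all $\Psi\in\Kc$. By the lemma,
\begin{equation}
R(\delta^{A^\sharp};\Psi)=V^\sharp-2\tr\{A^\sharp(\Psi-\Psi^\sharp)\}\le V^\sharp.
\label{eqn:saddle}
\end{equation}
When $\Psi=\Psi^\sharp$, the predictor $\delta^{A^\sharp}$ is the conditional mean
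of $\theta$, so no predictor has total MSE below $V^\sharp$ there. The comparison
with $V^*$ follows from the strict concavity of $V$.

\medskip
For (4), note that $\bar\Lambda\in\Sc$. By (2), $V^*\le V^u$, with equality only
if $\Lambda_i\Sigma_i=\Psi^*$ for all $i$. Conversely, suppose that
$\Lambda_i\Sigma_i=\Psi'$ for all $i$, with $\Psi'$ symmetric. Then
$\diag(\Psi')=\Phi$ and $\Lambda_i$ commutes with $\Sigma_i$. Since
$0\le\Lambda_i\le I_k$, it follows that $\Psi'\in\Kc$. At $\Psi'$, the predictor
$\delta^u$ is the conditional mean, and hence $V^\sharp\ge V^u$. \hfill$\Box$

\medskip
A total MSE that varies over $\Kc$ has no unbiased estimator, because the
distribution of the data does not vary. Thus $V^*$ is the optimum among predictors
whose total MSE is identified, and $V^\sharp$ is the best guarantee among all
predictors.

\medskip
{\bf Example}.\ \ Let $k=2$, and let all areas share $\Sigma=(\sigma_{jl})$ and
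$\Lambda=\diag(\lambda_1,\lambda_2)$. Minimizing
$\tr(A\Sigma A^\top)-2\tr(A\Phi)$ over the three free entries of $A\in\Sc$ gives
\begin{equation}
V^u-V^*={r^2\over1-r^2}\cdot
{(\lambda_1-\lambda_2)^2\over\sigma_{11}^{-1}+\sigma_{22}^{-1}},\qquad
r^2={\sigma_{12}^2\over\sigma_{11}\sigma_{22}}.
\label{eqn:gain}
\end{equation}
There is a gain exactly when the direct estimates are correlated and differ in
reliability. For instance, take $\beta=0$ and
$$
\Sigma=\begin{pmatrix}4&2\\2&4\end{pmatrix},\qquad
\Psi=\begin{pmatrix}3&\psi\\ \psi&1\end{pmatrix},\qquad
2-\sqrt3\le\psi\le\sqrt3,
$$
where $\psi$ is not identified. The univariate predictors $3y_{i1}/4$ and
$y_{i2}/4$ have total MSE $3/2$. The first is the conditional mean when
$\psi=3/2$, and so is the second when $\psi=1/2$. Hence neither can be improved
for all $\psi$. Nevertheless, the components of
$$
\delta_i^{A^*}=\Big({5y_{i1}-y_{i2}\over6},\ {y_{i1}+y_{i2}\over6}\Big)^\top
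$$
have MSEs $(1+\psi)/3$ and $1-\psi/3$, whose sum is $4/3$ for every $\psi$.

\section{Empirical Prediction and Comparison with the Univariate EBLUP}
\label{sec:emp}

With one observation per area, the matrices $\Sigma_i$ can be estimated only
through some working model. We use one, but the comparison with the univariate
EBLUP will not rely on it. Let $D_i^0\in\Delta_i+\Oc$ be any guess at $D_i$, and
let $w_i=(w_{i1},\ldots,w_{i\ell})^\top$ be known features of area $i$. Put
$$
\Sigma_i(\eta)=D_i^0+\Gamma_0+\sum_{j=1}^\ell w_{ij}\Gamma_j,\qquad
\eta=(\Gamma_0,\Gamma_1,\ldots,\Gamma_\ell),
$$
where $\Gamma_0$ is diagonal and $\Gamma_1,\ldots,\Gamma_\ell\in\Oc$. The working
model is called correct if $\Sigma_i=\Sigma_i(\eta)$ for all $i$ and some $\eta$.
With $w_i=1$, it is correct whenever the guesses share a common error.

\medskip
We also fix a partition of the areas into groups $G$, possibly a single one. If
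$D_i$ is constant within groups, then $D_i^0=\Delta_i$ and the group indicators
$w_i$ give a correct working model, whatever the sampling covariances are.

\medskip
Let $\tilde u_i$ be the ordinary least squares residuals. Define
$\hat\eta=(\hat\Phi,\hat\Gamma_1,\ldots,\hat\Gamma_\ell)$ as follows. The matrix
$\hat\Phi$ is the positive part of
$\ave\{\diag(\tilde u_i\tilde u_i^\top)-\Delta_i\}$. The $\hat\Gamma_j$ are the
entrywise least squares coefficients of $\off(\tilde u_i\tilde u_i^\top-D_i^0)$ on
$w_i$. Let $\hat\beta$ be the weighted least squares estimator with weights
$(\hat\Phi+\Delta_i)^{-1}$, and put $\hat u_i=y_i-X_i\hat\beta$ and
$$
\thu_i=X_i\hat\beta+\Lambda_i(\hat\eta)\hat u_i,\qquad
\Lambda_i(\eta)=\Gamma_0(\Gamma_0+\Delta_i)^{-1}.
$$
When each characteristic has its own regression coefficients, this is the usual
univariate EBLUP with Prasad-Rao type variance estimators.

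\medskip
Let $T_i(\eta)=\{\ave\Sigma_i(\eta)^{-1}\}^{-1}\Sigma_i(\eta)^{-1}$, so that
$\ave T_i(\eta)=I_k$ for every $\eta$. For $x=(A,t)$ with a scalar $t$, define
$$
C_i(x,\eta)=AT_i(\eta)-t\Lambda_i(\eta),\qquad h_i(x)=C_i(x,\hat\eta)\hat u_i.
$$
The predictor $\thu+h(x)$ is the univariate EBLUP at $x=0$ and an empirical
version of $\delta^A$ at $x=(A,1)$. Let $S_G$ be the mean of
$\hat u_i\hat u_i^\top$ over group $G$. With $\kappa=m^{-1/2}\log m$, put
\begin{align*}
\hat\Kc=&\ \{\Gamma\in\Oc:\ -\kappa I_k\le\hat\Phi+\Gamma\le S_G+\kappa I_k
\ \text{for all }G\},\\
N(x)=&\ \kappa\|h(x)\|+\kappa^2|x|,\\
U(x)=&\ \|h(x)\|^2+2\langle h(x),\thu-y\rangle
+2\ave\tr[C_i(x,\hat\eta)\{\Delta_i+\off(\hat u_i\hat u_i^\top)\}]\\
&-2\min_{\Gamma\in\hat\Kc}\tr(A\Gamma)+N(x).
\end{align*}
The convex function $U$ estimates the worst-case change in loss caused by adding
$h(x)$, and $N$ is an allowance for estimation error.

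\medskip
Fix $\tau>0$. If $\hat\Kc$ is empty or some $\Sigma_i(\hat\eta)$ has an eigenvalue
below $\tau$, set $\hat\theta=\thu$. Otherwise, let $\hat x$ minimize $U$ subject
to $|A|\le\tr\hat\Phi/\tau$ and $0\le t\le1$, and set
$$
\hat\theta=\thu+h(\hat x).
$$
The asymptotic results require the following conditions, with bounds free of $m$.

\medskip
(H1)\ $k$, $s$ and $\ell$ are fixed, and $X_i$, $D_i^0$ and $w_i$ are bounded. The
eigenvalues of $\ave X_i^\top X_i$ and $\ave w_iw_i^\top$, and the proportion of
areas in each group, are bounded away from zero.

(H2)\ For some $\Psi^\circ\in\Kc$, the eigenvalues of $\Psi^\circ$ and of every
$\Sigma_i-\Psi^\circ$ lie in $[\underline d,\overline d]$, where $\underline d>0$.

\medskip
The true $\Psi$ may be any member of $\Kc$, so $\Psi$ and the $D_i$ may be
singular. Below, $K$ and $c$ are positive constants that depend only on $\tau$ and
the bounds in (H1) and (H2), and may change from line to line. Write
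$L(\delta)=\|\delta-\theta\|^2$ for the realized loss.

\begin{thm}
\label{thm:emp}
Under {\rm (H1)} and {\rm (H2)}, the following properties hold for all
sufficiently large $m$ and every $\Psi\in\Kc$.

{\rm (1)}\ Whether or not the working model is correct,
$$
P\{L(\hat\theta)>L(\thu)\}\le Ke^{-c(\log m)^2},\qquad
R(\hat\theta;\Psi)\le R(\thu;\Psi)+Ke^{-c(\log m)^2}.
$$

{\rm (2)}\ If the working model is correct and $\tau\le\underline d$, then
$R(\hat\theta;\Psi)\le V^*+Km^{-1}(\log m)^2$.

{\rm (3)}\ If, in addition, $\Sigma_i$ is constant within groups, then
$R(\hat\theta;\Psi)\le V^\sharp+Km^{-1/2}\log m$.
\end{thm}

By Theorem \ref{thm:best} (3), no predictor can improve the leading term in (3),
or the leading term in (2) when $\Psi^*\in\Kc$. We do not claim that $V^\sharp$ is
attained when $\Psi^*\notin\Kc$ and $\Sigma_i$ varies within groups. The proof
uses a uniform bound for quadratic forms in $z_i=(1,u_i^\top,\ep_i^\top)^\top$.

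\begin{lem}
\label{lem:unif}
Assume {\rm (H2)}, and let $0<\nu\le1$. Let $W_i(x,\xi)$ be nonrandom square
matrices of order $2k+1$, where $x$ and $\xi$ have fixed dimensions. Suppose that
$W_i$ is linear in $x$ and twice continuously differentiable on
$|\xi-\xi_0|\le\nu$, and that $W_i$ and its $\xi$-derivatives up to order two are
bounded by $K|x|$. Then, with probability at least $1-Ke^{-cm\nu^2}$,
$$
\big|\ave\tr\{W_i(x,\xi)(z_iz_i^\top-E[z_iz_i^\top])\}\big|
\le K\{\nu\|W(x,\xi)\|+\nu^2|x|\}
$$
for all $x$ and all $|\xi-\xi_0|\le\nu$. The constants do not depend on $\nu$.
\end{lem}

{\bf Proof}.\ \ For a sequence $W$, let $Q(W)$ be the average on the left, and put
$\|W\|_*=\nu\|W\|+\nu^2\|W\|_\infty$. For a fixed $W$, the summands are
independent and centered, with sub-exponential norms at most $K|W_i|$. Bernstein's
inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$
P\{|Q(W)|>a\}\le2\exp\{-cm\min(a^2/\|W\|^2,\ a/\|W\|_\infty)\}.
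$$
Hence $P\{|Q(W)|>\|W\|_*\}\le2e^{-cm\nu^2}$.

\medskip
The first-order Taylor polynomials $W^1(x,\xi)$ of $W(x,\xi)$ at $\xi_0$ lie in
one nonrandom linear space of bounded dimension. By Auerbach's lemma, this space
has a basis of $\|\cdot\|_*$-unit vectors whose coordinate functionals have norm
one. A union bound over this basis gives $|Q(W^1)|\le K\|W^1\|_*$ on the whole
space, with the stated probability. Also $\|z\|\le K$ with probability at least
$1-2e^{-cm}$. Since $\|W-W^1\|_\infty\le K\nu^2|x|$, we then have
$|Q(W-W^1)|\le K\nu^2|x|$ and $\|W^1\|_*\le\nu\|W\|+K\nu^2|x|$. \hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:emp}}.\ \ Let $\nu=\gamma\kappa$, where the
constant $\gamma\in(0,1/2]$ is chosen below. Define $\eta_0$ by the formulas for
$\hat\eta$ with $\Sigma_i$ in place of $\tilde u_i\tilde u_i^\top$. Its first
component is $\Phi$, and $\Sigma_i(\eta_0)=\Sigma_i$ if the working model is
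correct. Put $\xi=(\eta,b)$, $\xi_0=(\eta_0,\beta)$,
$\hat\xi=(\hat\eta,\hat\beta)$ and $u_i(b)=y_i-X_ib$.

\medskip
{\it Step 1: preliminary estimators.}\ The error $\tilde\beta-\beta$ of ordinary
least squares is normal with covariance $O(m^{-1})$. Before the positive part is
taken, $\hat\eta-\eta_0$ is an average of centered quadratic forms in $u_i$ with
bounded coefficients, plus a remainder bounded by
$K(|\tilde\beta-\beta|\,\|u\|+|\tilde\beta-\beta|^2)$. Taking the positive part
does not increase the error. When $|\hat\Phi-\Phi|\le1$,
$$
|\hat\beta-\beta|\le K\big\{|\ave X_i^\top(\Phi+\Delta_i)^{-1}u_i|
+|\hat\Phi-\Phi|\,\|u\|\big\}.
$$
Let $\Sigma_G$ be the mean of $\Sigma_i$ over $G$. Then $S_G-\Sigma_G$ has the
same kind of expansion as $\hat\eta-\eta_0$, with $\hat\beta$ in place of
$\tilde\beta$. By Bernstein's inequality, with probability at least
$1-Ke^{-cm\nu^2}$,
\begin{equation}
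|\hat\xi-\xi_0|\le\nu,\qquad \max_G|S_G-\Sigma_G|\le\nu.
\label{eqn:good}
\end{equation}
Since $0\le\Psi\le\Sigma_G$ and $2\nu\le\kappa$, these inequalities imply
$\off(\Psi)\in\hat\Kc$.

\medskip
We work on the event where (\ref{eqn:good}) and the finitely many applications of
Lemma \ref{lem:unif} below all hold. Its complement has probability at most
$Ke^{-c(\log m)^2}$ once $\gamma$ is fixed. On the whole sample space,
$|\hat\eta|\le K(1+\|u\|^2)$ and $|\hat\beta-\beta|\le K(1+|\hat\eta|)\|u\|$.
Whenever $h$ is used, $|\hat x|$ and $|T_i(\hat\eta)|$ are at most
$K(1+|\hat\eta|)$. Thus $L(\hat\theta)$ is bounded by a fixed polynomial in
$\|z\|$ and has a bounded second moment. By the Cauchy-Schwarz inequality, the
complement contributes at most $Ke^{-c(\log m)^2}$ to $R(\hat\theta;\Psi)$.

\medskip
If some $\Sigma_i(\eta_0)$ has an eigenvalue below $\tau/2$, then (\ref{eqn:good})
forces $\hat\theta=\thu$ for large $m$, and (1) holds. This case does not arise in
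(2) or (3). We may therefore assume that $T_i(\eta)$, $\Lambda_i(\eta)$ and their
first two derivatives are bounded on $|\eta-\eta_0|\le\nu$.

\medskip
{\it Step 2: comparison with the univariate EBLUP.}\ It suffices to consider
outcomes where $\hat x$ is used. Define
$$
F(x)=L(\thu+h(x))-L(\thu)
+2\Big[\tr\{A\off(\Psi)\}-\min_{\Gamma\in\hat\Kc}\tr(A\Gamma)\Big].
$$
The bracket is nonnegative because $\off(\Psi)\in\hat\Kc$. Now $\theta=y-\ep$, and
$\ave C_i(x,\eta)-A$ is diagonal. Expanding the loss therefore gives
$F(x)=U(x)-N(x)+Z(x,\hat\xi)$, where
$$
Z(x,\xi)=2\ave\tr\Big[C_i(x,\eta)\big\{u_i(b)\ep_i^\top-\Delta_i
-\off(u_i(b)u_i(b)^\top)+\off(\Psi)\big\}\Big].
$$
Since $D_i=\Delta_i+\off(\Sigma_i)-\off(\Psi)$, the matrix in braces has mean
$-\off\{X_i(b-\beta)(b-\beta)^\top X_i^\top\}$ for fixed $\xi$. This is
$O(\nu^2)$, whatever the $D_i$ are. The $i$-th summand is a quadratic form in
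$z_i$ whose matrix has norm at most $K|C_i(x,\eta)|$. Writing $C=C(x,\hat\eta)$,
we get from Lemma \ref{lem:unif}
$$
|Z(x,\hat\xi)|\le K(\nu\|C\|+\nu^2|x|)\quad\text{for all }x.
$$

Next apply the lemma to $\ave|C_i(x,\eta)u_i(b)|^2$, which is linear in
$x\otimes x$. Its mean for fixed $\xi$ is at least
$2\underline d\|C(x,\eta)\|^2$, and its $i$-th matrix has norm at most
$K|x|\,|C_i(x,\eta)|$. Hence
$$
2\underline d\|C\|^2\le\|h(x)\|^2+K(\nu|x|\,\|C\|+\nu^2|x|^2),
$$
which implies $\|C\|\le K(\|h(x)\|+\nu|x|)$. It follows that
$|Z(x,\hat\xi)|\le K(\nu\|h(x)\|+\nu^2|x|)$, where $K$ does not depend on
$\gamma$. Choosing $\gamma$ small enough, we obtain
\begin{equation}
|Z(x,\hat\xi)|\le N(x)\quad\text{for all }x.
\label{eqn:ZN}
\end{equation}
Therefore $L(\hat\theta)-L(\thu)\le F(\hat x)\le U(\hat x)\le U(0)=0$, which
proves (1).

\medskip
{\it Step 3: an oracle inequality.}\ Let $x$ satisfy the constraints, and put
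$a=\|h(x-\hat x)\|$. The map $h$ is linear and $U-\|h\|^2$ is convex, so the
minimality of $\hat x$ gives $U(\hat x)\le U(x)-a^2$. By (\ref{eqn:ZN}) and the
linearity of $Z$ in $x$,
\begin{align}
F(\hat x)-F(x)&\le-a^2+N(x)-N(\hat x)+N(\hat x-x)\nonumber\\
&\le-a^2+2\kappa a+2\kappa^2|x|\ \le\ \kappa^2(1+2|x|).
\label{eqn:oracle}
\end{align}

Now assume the conditions of (2), and let $A$ be $A^*$ or $A^\sharp$. Since
$\Sigma_i(\eta_0)=\Sigma_i\ge2\tau I_k$, the minimizer $\hat x$ is used for large
$m$. We have $H\ge2\tau I_k$, $\tr(A^*HA^{*\top})=\tr(A^*\Phi)$ and
$|\Psi^\sharp|\le\tr\Phi$. These give $|A|\le\tr\Phi/(2\tau)$, so $x=(A,1)$
satisfies the constraints for large $m$.

\medskip
For fixed $\xi$, let $\delta_i(\xi)=X_ib+AT_i(\eta)u_i(b)$. Then
$\delta(\xi_0)=\delta^A$ and $\delta(\hat\xi)=\thu+h(A,1)$. Because
$J(\delta(\xi))=A\ave T_i(\eta)=A$, Lemma \ref{lem:id} gives
$$
E[L(\delta(\xi))-L(\delta^A)]=E\|\delta(\xi)-\delta^A\|^2\le K\nu^2
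\quad\text{for }|\xi-\xi_0|\le\nu.
$$
The difference $L(\delta(\xi))-L(\delta^A)$ is an average of quadratic forms in
$z_i$ with matrices of norm at most $K\nu$. Lemma \ref{lem:unif}, with a scalar
linear argument, yields $L(\delta(\hat\xi))\le L(\delta^A)+K\nu^2$. Combining this
with (\ref{eqn:oracle}), we get
\begin{equation}
L(\hat\theta)\le L(\delta^A)
+2\Big[\tr\{A\off(\Psi)\}-\min_{\Gamma\in\hat\Kc}\tr(A\Gamma)\Big]+K\kappa^2.
\label{eqn:final}
\end{equation}
For $A=A^*\in\Sc$, the bracket vanishes. Taking expectations proves (2).

\medskip
For (3), let $\Gamma\in\hat\Kc$. By (\ref{eqn:good}) and the constancy within
groups, $-2\kappa I_k\le\Phi+\Gamma\le\Sigma_i+2\kappa I_k$ for all $i$. By (H2),
$$
(1-2\kappa/\underline d)(\Phi+\Gamma)+(2\kappa/\underline d)\Psi^\circ\in\Kc,
$$
so $\Phi+\Gamma$ is within distance $K\kappa$ of $\Kc$. The minimum of
$\tr(A^\sharp\Psi')$ over $\Psi'\in\Kc$ is attained at $\Psi^\sharp$. For
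$A=A^\sharp$, the bracket in (\ref{eqn:final}) is therefore at most
$\tr\{A^\sharp(\Psi-\Psi^\sharp)\}+K\kappa$. Taking expectations and using the
equality in (\ref{eqn:saddle}) proves (3). \hfill$\Box$

\section{Finite Sample Evaluation and Estimation of Total Mean Squared Error}
\label{sec:exact}

In this section, $D_i=D$ and $\Delta_i=\Delta$ for all $i$, and $\Sigma=\Psi+D$ is
nonsingular. Conditions (H1) and (H2) are not needed. In a grouped design, the
results apply to each group separately.

\medskip
Let $\Dc\subset\Delta+\Oc$ be a closed convex set known to contain $D$. The basic
choice is $\Dc=\Delta+\Oc$, and a smaller set can express known signs or bounds of
the sampling correlations. For a positive definite matrix $S$, let $D(S)$ be the
unique minimizer in
$$
q(S)=\min_{D'\in\Dc}\tr(D'S^{-1}D'),\qquad\text{and put}\quad B(S)=D(S)S^{-1}.
$$
The first-order condition is
\begin{equation}
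\tr\{B(S)D'\}\ge q(S)=\tr\{B(S)SB(S)^\top\}\quad\text{for all }D'\in\Dc.
\label{eqn:vi}
\end{equation}
For the basic choice, equality holds in (\ref{eqn:vi}), and $D(S)$ solves linear
equations of the form (\ref{eqn:normal}). In that case, substituting
$D'=\Sigma-\Psi'$ shows that $q(\Sigma)=\tr\Delta-V^*$, which is the gain of
$\delta^{A^*}$ over the direct estimator.

\medskip
The following lemma controls the variability of $B(S)$. When $\Dc$ is a single
point, its inequality is an equality between moments of the inverse Wishart
distribution. The lemma says that the same constant works for every convex set.

\begin{lem}
\label{lem:wishart}
The function $q$ is convex. If $S$ has the Wishart distribution $W_k(n,\Sigma)$
with $n\ge k+4$, then
$$
c_nE[\tr\{B(S)\Sigma B(S)^\top\}]\le E[q(S)],\qquad
c_n={(n-k)(n-k-3)\over n-1}.
$$
\end{lem}

{\bf Proof}.\ \ Let $B=B(S)$ and $B'=B(S')$. Expanding $|(B'-B)S'^{1/2}|^2\ge0$
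and using (\ref{eqn:vi}), we get
\begin{equation}
q(S')\ge2\tr\{BD(S')\}-\tr(BS'B^\top)\ge q(S)-\tr\{B(S'-S)B^\top\}.
\label{eqn:sub}
\end{equation}
Thus $q$ is convex. Applying (\ref{eqn:vi}) at both $S$ and $S'$ gives
$\tr[(B'-B)\{D(S')-D(S)\}]\le0$. Here
$D(S')-D(S)=S'(B'-B)^\top+(S'-S)B^\top$, so the Cauchy-Schwarz inequality yields
$$
|(B'-B)S'^{1/2}|\le|B(S'-S)S'^{-1/2}|.
$$
Hence $B$ is locally Lipschitz. Along any smooth curve, with dots denoting
derivatives, we have almost everywhere
\begin{equation}
|\tr(\dot B\dot SB^\top)|\le|B\dot SS^{-1/2}|^2,\qquad
\dot q=-\tr(B\dot SB^\top).
\label{eqn:der}
\end{equation}
The second relation follows from (\ref{eqn:sub}) and the same inequality with $S$
and $S'$ interchanged.

\medskip
Let $f_1,\ldots,f_k$ be the columns of $\Sigma^{1/2}$. Write
$S=\sum_{i=1}^ng_ig_i^\top$ with $g_i=\sum_j\zeta_{ij}f_j$ and independent
standard normal $\zeta_{ij}$. Stein's (1981) identity states that
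$E[\zeta\varphi(\zeta)]=E[\varphi'(\zeta)]$ for standard normal $\zeta$ and
absolutely continuous $\varphi$ with $E|\varphi'(\zeta)|<\infty$. For vectors
$F_i$, it gives
\begin{equation}
E\Big[\sum_ig_i^\top F_i\Big]
=E\Big[\sum_{i,j}f_j^\top{\partial F_i\over\partial\zeta_{ij}}\Big].
\label{eqn:stein}
\end{equation}
We use $F_i=B^\top Bg_i$ and $F_i=qS^{-1}g_i$. Since $n>k$, the matrix $S$ stays
positive definite along almost every coordinate line, so these vectors are locally
Lipschitz there. We have $g_i^\top S^{-1}g_i\le1$ and
$q=|BS^{1/2}|^2\le\tr(DS^{-1}D)$. Hence $|F_i|$ is bounded by a multiple of
$|S^{-1}|^{3/2}$, and the derivative terms below by a multiple of $|S^{-1}|^2$.
The latter is integrable for $n\ge k+4$, which justifies (\ref{eqn:stein}).

\medskip
Put $\omega=\tr(B\Sigma B^\top)$ and $\alpha=\tr(\Sigma S^{-1})$. For the
derivative in $\zeta_{ij}$, write $f=f_j$ and $g=g_i$, so that
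$\dot S=fg^\top+gf^\top$. For $F_i=B^\top Bg_i$, (\ref{eqn:der}) gives
\begin{align*}
f^\top\dot F_i&=|Bf|^2+\tr(\dot B\dot SB^\top)\\
&\ge|Bf|^2-|Bf|^2g^\top S^{-1}g-|Bg|^2f^\top S^{-1}f
-2(f^\top B^\top Bg)(g^\top S^{-1}f).
\end{align*}
Summing over $i$ and $j$ and using $\sum_ig_ig_i^\top=S$, we obtain
\begin{equation}
E[q]\ge(n-k-2)E[\omega]-E[q\alpha].
\label{eqn:s1}
\end{equation}
For $F_i=qS^{-1}g_i$, we have
$$
f^\top\dot F_i=q\{f^\top S^{-1}f\,(1-g^\top S^{-1}g)-(f^\top S^{-1}g)^2\}
-2(f^\top B^\top Bg)(g^\top S^{-1}f),
$$
which gives
\begin{equation}
kE[q]=(n-k-1)E[q\alpha]-2E[\omega].
\label{eqn:s2}
\end{equation}
Eliminating $E[q\alpha]$ from (\ref{eqn:s1}) and (\ref{eqn:s2}), we conclude that
$$
(n-1)E[q]\ge\{(n-k-1)(n-k-2)-2\}E[\omega]=(n-k)(n-k-3)E[\omega].
$$
\hfill$\Box$

\medskip
Each of the $ks$ entries of $X_i$, as $i$ varies, defines a vector in
$\mathbb R^m$. Let $p$ be the dimension of the span of these vectors, and let
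$P=(P_{ai})$ be the orthogonal projection onto its orthogonal complement. Assume
that $P_{aa}>0$ for all $a$ and that $n=m-p-1\ge k+4$. For area $a$, define
$$
e_a=\sum_{i=1}^mP_{ai}y_i,\qquad
S_a=\sum_{i=1}^me_ie_i^\top-{e_ae_a^\top\over P_{aa}},\qquad
\tilde\theta_a=y_a-c_nB(S_a)e_a.
$$
We estimate the total MSE of $\tilde\theta_a$ by
$$
{\rm mse}_a=\tr\Delta-{P_{aa}\over m-p}\sum_{i=1}^m
\big\{2c_nP_{ii}\,q(S_i)-c_n^2|B(S_i)e_i|^2\big\}.
$$

\begin{thm}
\label{thm:exact}
For every $\beta$, $\Psi$ and $D\in\Dc$, and every area $a$, the following
properties hold.

{\rm (1)}\ The predictor $\tilde\theta_a$ improves on the direct estimator, with
$$
E|\tilde\theta_a-\theta_a|^2\le
\tr\Delta-P_{aa}{(n-k)(n-k-3)\over n(n-1)}\,q(\Sigma)<\tr\Delta.
$$

{\rm (2)}\ $E[{\rm mse}_a]\ge E|\tilde\theta_a-\theta_a|^2$. If $\Dc=\Delta+\Oc$,
then ${\rm mse}_a$ is exactly unbiased.
\end{thm}

{\bf Proof}.\ \ Let $Y=(y_1,\ldots,y_m)^\top$, and let $\iota_a$ be the $a$-th
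unit vector in $\mathbb R^m$. Then $PE[Y]=0$, $e_a=Y^\top P\iota_a$ and
$S_a=Y^\top P^{(a)}Y$, where $P^{(a)}=P-P\iota_a\iota_a^\top P/P_{aa}$. This is a
projection of rank $n$ that annihilates both $\iota_a$ and $P\iota_a$. Hence $S_a$
has the distribution $W_k(n,\Sigma)$ and is independent of $(e_a,\ep_a)$. Also
$E[e_ae_a^\top]=P_{aa}\Sigma$ and $E[e_a\ep_a^\top]=P_{aa}D$. In the notation of
the preceding proof,
\begin{align*}
E|\tilde\theta_a-\theta_a|^2
&=\tr\Delta-P_{aa}\{2c_nE[\tr(BD)]-c_n^2E[\omega]\}\\
&\le\tr\Delta-P_{aa}\{2c_nE[q]-c_n^2E[\omega]\}
\end{align*}
by (\ref{eqn:vi}), with equality when $\Dc=\Delta+\Oc$. Since
$\sum_iP_{ii}=m-p$, the last expression equals $E[{\rm mse}_a]$, which proves (2).
By Lemma \ref{lem:wishart} and Jensen's inequality,
$$
2c_nE[q]-c_n^2E[\omega]\ge c_nE[q]\ge c_nq(n\Sigma)=c_nq(\Sigma)/n.
$$
Finally, $q(\Sigma)>0$ because $0\notin\Dc$. This proves (1). \hfill$\Box$

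\medskip
The $P_{aa}$ average to $1-p/m$. With the basic choice of $\Dc$, the fraction of
the gain $\tr\Delta-V^*$ that is secured on average therefore tends to one
whenever $(k+p)/m\to0$. This is uniform in $\Psi$ and $D$, and $k$ may grow with
$m$.

\section{Numerical Studies}
\label{sec:num}

All values in this section are evaluations of the formulas above for $k=2$. No
simulation is involved, and the small sample behavior of the predictor in Section
\ref{sec:emp} is not assessed.

\bigskip
{\bf [1]\ The design of Ito and Kubokawa (2018)}.\ \ Here $\Phi=\diag(1.5,0.5)$
and $\Psi_{12}=\rho\sqrt{0.75}$. There are five groups of equal size with
$D_i=d_iI_2$. The values of $d_i$ are $0.7,0.6,0.5,0.4,0.3$ in pattern (a) and
$2.0,0.6,0.5,0.4,0.2$ in pattern (b). Table \ref{table:gain} shows that
$\Psi^*\in\Kc$ in every case, so the closed-form predictor $\delta^{A^*}$ is
minimax. The last column is the share $(V^u-V^*)/\{V^u-V(\Psi)\}$ of the
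multivariate gain that can be guaranteed. In this design, more than three quarters
of the gain rests on knowing that the sampling errors are uncorrelated.

\begin{table}[htbp]
\caption{Total MSE with and without knowledge of the sampling covariances}
\label{table:gain}
\begin{center}
\begin{tabular}{cccccccc}
\hline
Pattern&$\rho$&Range of $\Psi_{12}$ in $\Kc$&$\Psi^*_{12}$&$V^u$&$V^*=V^\sharp$
&$V(\Psi)$&Share\\
\hline
(a)&0.25&$[-0.083,\ 0.517]$&0.147&0.6141&0.6129&0.6054&14\%\\
(a)&0.50&$[0.133,\ 0.733]$&0.295&0.6141&0.6087&0.5766&14\%\\
(a)&0.75&$[0.350,\ 0.866]$&0.445&0.6141&0.6000&0.5172&15\%\\
(b)&0.25&$[0.017,\ 0.417]$&0.148&0.6882&0.6861&0.6792&23\%\\
(b)&0.50&$[0.233,\ 0.633]$&0.299&0.6882&0.6793&0.6501&23\%\\
(b)&0.75&$[0.450,\ 0.850]$&0.454&0.6882&0.6654&0.5920&24\%\\
\hline
\end{tabular}
\end{center}
\end{table}

\bigskip
{\bf [2]\ Characteristics of unequal reliability}.\ \ The guaranteed gain can be
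much larger. In the example of Section \ref{sec:best}, raise $\sigma_{12}$ from
$2$ to $3$. Then (\ref{eqn:gain}) gives $V^*=6/7$, against $V^u=3/2$. For $m=60$
and $X_i=I_2$, Theorem \ref{thm:exact} bounds the total MSE of $\tilde\theta_a$ by
$1.23$ in every area, for every compatible sampling covariance. Any predictor that
treats the characteristics separately has total MSE at least $1.5$.

\medskip
The ratio $V^*/V^u$ can even be arbitrarily small. Take
$$
\Psi=\begin{pmatrix}4&2\\2&1\end{pmatrix}+\epsilon I_2,\qquad
D=\begin{pmatrix}1&2\\2&4\end{pmatrix}+\epsilon I_2.
$$
Then $V^u\to8/5$ and, by (\ref{eqn:gain}), $V^*\to0$ as $\epsilon\to0$.

\bigskip
{\bf [3]\ Setting the unknown covariances to zero}.\ \ Let $\Delta=I_2$,
$D_{12}=\varrho\in(0,1)$ and $\Sigma=I_2+\lambda{\bf 1}{\bf 1}^\top$. The
multivariate best predictor computed as if $D=I_2$ is $y_i-\Sigma^{-1}u_i$. Its
total MSE is $2-2\tr(\Sigma^{-1}D)+\tr\Sigma^{-1}$, which tends to $1+2\varrho$ as
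$\lambda\to\infty$. For $\varrho>1/2$, this exceeds the value $2$ of the direct
estimator, although the fitted model reproduces the distribution of the data
exactly.

\begin{thebibliography}{99}
\small
\bibitem{amm} Acero, W., Morales, D. and Molina, I. (2026). Pseudo empirical best
prediction of multiple characteristics in small areas. arXiv:2603.10136.
\bibitem{bm} Benavent, R. and Morales, D. (2016). Multivariate Fay-Herriot models
for small area estimation. {\it Comput. Statist. Data Anal.}, {\bf 94}, 372--390.
\bibitem{cp} Cocci, M. D. and Plagborg-M{\o}ller, M. (2021). Standard errors for
calibrated parameters. arXiv:2109.08109.
\bibitem{ddb} Datta, G. S., Day, B. and Basawa, I. (1999). Empirical best linear
unbiased and empirical Bayes prediction in multivariate small area estimation.
{\it J. Statist. Plann. Inference}, {\bf 75}, 269--279.
\bibitem{em} Efron, B. and Morris, C. (1972). Empirical Bayes on vector
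observations: an extension of Stein's method. {\it Biometrika}, {\bf 59},
335--347.
\bibitem{f} Fay, R. E. (1987). Application of multivariate regression to small
domain estimation. In {\it Small Area Statistics}, 91--102. Wiley.
\bibitem{fh} Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small
places: an application of James-Stein procedures to census data. {\it J. Amer.
Statist. Assoc.}, {\bf 74}, 269--277.
\bibitem{h} Haff, L. R. (1979). An identity for the Wishart distribution with
applications. {\it J. Multivariate Anal.}, {\bf 9}, 531--544.
\bibitem{ik} Ito, T. and Kubokawa, T. (2018). On measuring the variability of
small area estimators in a multivariate Fay-Herriot model. arXiv:1804.09941.
\bibitem{kp} Kassam, S. A. and Poor, H. V. (1985). Robust techniques for signal
processing: a survey. {\it Proc. IEEE}, {\bf 73}, 433--481.
\bibitem{pwh} Porter, A. T., Wikle, C. K. and Holan, S. H. (2015). Small area
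estimation via multivariate Fay-Herriot models with latent spatial dependence.
{\it Aust. N. Z. J. Stat.}, {\bf 57}, 15--29.
\bibitem{pr} Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean
squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, {\bf 85},
163--171.
\bibitem{rm} Rao, J. N. K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd
edition. Wiley.
\bibitem{r} Riley, R. D. (2009). Multivariate meta-analysis: the effect of
ignoring within-study correlation. {\it J. Roy. Statist. Soc. A}, {\bf 172},
789--811.
\bibitem{rta} Riley, R. D., Thompson, J. R. and Abrams, K. R. (2008). An
alternative model for bivariate random-effects meta-analysis when the within-study
correlations are unknown. {\it Biostatistics}, {\bf 9}, 172--186.
\bibitem{s} Stein, C. M. (1981). Estimation of the mean of a multivariate normal
distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.
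\bibitem{tdj} Tachella, J., Davies, M. and Jacques, L. (2024). UNSURE:
self-supervised learning with unknown noise level and Stein's unbiased risk
estimate. arXiv:2409.01985.
\bibitem{v} Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge
University Press.
\bibitem{xkb} Xie, X., Kou, S. C. and Brown, L. D. (2012). SURE estimates for a
heteroscedastic hierarchical model. {\it J. Amer. Statist. Assoc.}, {\bf 107},
1465--1479.
\end{thebibliography}

\end{document}
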